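# Planning with a Model That Only Gets the Rewards Right

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned reward function can make a flawed dynamics model predict rewards accurately even though the states it samples are wrong. This paper asks whether a good plan can then be extracted from the model efficiently. Consider a deterministic environment with integer rewards and a stochastic tabular model with $m$ states. Suppose that on every action sequence the model has hallucinated reward error at most $\epsilon<1/2$ and samples the correct state with probability at least $\alpha\le\epsilon$. We show that the answer is governed by the single quantity $\delta=(\epsilon-\alpha)/(1-2\alpha)$. If $\delta=O(1/\sqrt m)$, an exactly optimal plan can be found in polynomial time. If $\delta\sqrt m\to\infty$, the randomized exponential time hypothesis rules this out, even when the environment is a combination lock and the reward model is perfect in every real state. The previously known polynomial-time algorithm requires $\epsilon$ of order $1/m$.

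## 1 Introduction

A model-based reinforcement learning (MBRL) agent builds a model of its environment and hands it to a planner. When the model class is misspecified, rollouts of the model pass through states that the environment could never produce. Talvitie (2018) showed that this need not spoil the model's value estimates. If the model and a deterministic environment are run on the same actions, value error is bounded by the *hallucinated reward error*, the expected discrepancy between the two reward sequences. The bound has no term for state prediction. As that paper observes, the best model by this measure might have dynamics that bear no resemblance to the environment's.

That bound concerns evaluating a given way of acting. This paper is about finding one. Suppose reward learning has succeeded so well that hallucinated reward error is small on *every* action sequence, and suppose the model is small enough to write down as a table. Can a good plan be extracted from it efficiently? If not, how much accuracy in state prediction must be added?

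### 1.1 An Example

The obvious approach is to run value iteration on the table. To see why this fails, consider an undiscounted environment with two actions and horizon $T$. At the first step the agent either stops, receiving reward 1, or plays, receiving 0. There are no later rewards.

Now consider a model that is right about stopping but imagines that playing starts a game. At each step its state displays a freshly flipped coin. If $T-2$ successive actions match the coin on display, the last step pays 2. A fixed action sequence wins with probability $2^{2-T}$, so the hallucinated reward error is at most $2^{3-T}$. Value iteration, however, looks at the coin. It expects to win with certainty, chooses to play, and receives nothing.

The planner has reacted to randomness that exists only in the model. A planner that ignores the model's state avoids this mistake, but it faces exponentially many action sequences.

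The rest of the paper determines when that search can be done efficiently. Section 3 gives a planner that runs in polynomial time whenever the reward error exceeds the probability of sampling the correct state by at most about $1/\sqrt m$. Section 4 shows that this threshold cannot be improved. Section 5 discusses the consequences for MBRL and shows that the same threshold governs the number of rollouts needed to learn the rewards.

## 2 Background

The environment is a deterministic Markov decision process with initial state $s_1$, finite action set $\mathcal A$, reward function $R$, horizon $T$, and discount factor $\gamma\in(0,1]$. Let $\sigma^u$ be the state reached from $s_1$ by the action sequence $u$. The reward for the last action of the sequence $ua$ is $r(ua)=R(\sigma^u,a)$. A *plan* is a sequence $a_{1:T}$, and its value is
$$V(a_{1:T})=\sum_{t=1}^T\gamma^{t-1}r(a_{1:t}).$$
Because the environment is deterministic, no policy outperforms the best plan.

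A *model* has a set $\hat{\mathcal S}$ of $m\ge2$ states that includes $s_1$, transition tables $\hat P^1,\dots,\hat P^{T-1}$, and one reward table $\hat R$. This is the "unrolled" form used by the Hallucinated DAgger-MC algorithm (Talvitie, 2017; 2018). A single transition table shared by all steps is a special case. Let $p_u$ be the distribution of the model's state after the sequence $u$, starting from $s_1$. A planner receives the tables, with rational entries, and has no access to the environment.

### 2.1 Hallucinated Error

The hallucinated reward error of the sequence $ua$ is
$$e(ua)=\sum_z p_u(z)\,\big|r(ua)-\hat R(z,a)\big|.$$
Call the model *$(\epsilon,\alpha)$-accurate* if, for every $u$ of length less than $T$ and every action $a$,
$$e(ua)\le\epsilon\qquad\text{and}\qquad p_u(\sigma^u)\ge\alpha .$$
When $\alpha=0$ the second condition is empty, and the model need not contain the environment's states. The planner is told $\epsilon$ and $\alpha$.

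A blind policy, one that ignores the state, is a mixture of fixed sequences. So the first condition says that each per-step term of the hallucinated reward bound (Talvitie, 2018, Theorem 5) is at most $\epsilon$ for every blind policy. The second says that each per-step hallucinated error of the dynamics model (Talvitie, 2017) is at most $1-\alpha$.

Except in Theorem 5, we assume that the environment's rewards are integers and that $\epsilon<1/2$. The model then determines every reward $r(w)$ by rounding, so the only obstacle to planning is computation. Since $\alpha$ is a lower bound, we may decrease it to ensure $\alpha\le\epsilon$. Define the *excess error*
$$\delta=\frac{\epsilon-\alpha}{1-2\alpha}.$$

### 2.2 Known Limits on Planning

Finding the best fixed action sequence in an arbitrary stochastic model is NP-hard (Papadimitriou & Tsitsiklis, 1987). Any model predicts *expected* rewards perfectly for the deterministic, real-reward environment whose states are the distributions $p_u$. Thus correct expectations do not suffice for planning, and it matters that the absolute value in $e$ is inside the sum.

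The closest earlier result comes from circuit verification. With two actions and a 0/1 reward at the last step only, an $(\epsilon,0)$-accurate model is a probabilistic ordered branching program of width $m$ and error $\epsilon$. Planning is then its satisfiability problem. Agrawal & Thierauf (2001) proved that this problem is NP-complete for bounded error, and solvable in polynomial time when the error is below about $1/m$. Theorems 4 and 8 close this gap and extend both sides to $\alpha>0$.

## 3 Merging Action Sequences

Define the *overlap* of two distributions by
$$\omega(p,p')=\sum_z\min\{p(z),p'(z)\}.$$
In an accurate model, even a small overlap forces two sequences to have similar futures in the environment.

**Lemma 1.** *Let $u$ and $v$ have equal length, and let $x$ be a nonempty sequence with $|ux|\le T$. Then*
$$\omega(p_u,p_v)\,\big|r(ux)-r(vx)\big|\le e(ux)+e(vx).$$

*Proof.* Let $g(z)$ be the model's expected reward for the last action of $x$, when $x$ is executed from state $z$ at step $|u|+1$. By the Markov property and Jensen's inequality,
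$$\sum_z p_u(z)\,|r(ux)-g(z)|\le e(ux),$$
and likewise for $v$, with the same $g$. Multiply the inequality
$$|r(ux)-r(vx)|\le|r(ux)-g(z)|+|r(vx)-g(z)|$$
by $\min\{p_u(z),p_v(z)\}$ and sum over $z$. ∎

This is a form of the cut-and-paste argument for probabilistic automata (Rabin, 1963). It suggests keeping only sequences whose distributions are nearly disjoint, so we need to know how many of those there can be.

Every distribution gives some state probability at least $1/m$, which settles the question for overlaps below $1/m$. To go further we use the fact that diffuse distributions have too little room to avoid one another. The proof adapts two classical counting arguments for constant-weight codes (Johnson, 1962).

**Lemma 2.** *Let $0<\beta\le1/2$ and $j=\lfloor8\beta^2m\rfloor+1$. A list of distributions on $m$ points with pairwise overlaps at most $\beta$ has length at most*
$$K(m,\beta)=\frac1{2\beta}+\binom{m+j-1}{j}.$$

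*Proof.* Let $\tau=1/(8\beta m)$. Call $p$ *flat* if $\sum_z\min\{p(z),\tau\}\ge1/2$.

Let $p_1,\dots,p_n$ be the flat members of the list. Choose $f_i$ with $0\le f_i(z)\le\min\{p_i(z),\tau\}$ and $\sum_zf_i(z)=1/2$. Then $f_i(z)f_k(z)\le\tau\min\{f_i(z),f_k(z)\}$ for all $i,k$. By Cauchy–Schwarz,
$$\frac{n^2}{4m}\le\sum_z\Big(\sum_if_i(z)\Big)^2\le\tau\Big(\frac n2+n^2\beta\Big)=\frac{n}{16\beta m}+\frac{n^2}{8m}.$$
Hence $n\le1/(2\beta)$.

Now suppose $p$ is not flat. Then
$$\tau\sum_z\lfloor p(z)/\tau\rfloor\ \ge\ \sum_z\max\{p(z)-\tau,0\}\ >\ \tfrac12\ \ge\ \beta .$$
The integer $\sum_z\lfloor p(z)/\tau\rfloor$ therefore exceeds $\beta/\tau=8\beta^2m$, so it is at least $j$. Assign to $p$ a vector of integers $0\le c_z\le\lfloor p(z)/\tau\rfloor$ with sum $j$. Two distributions with the same vector would overlap by at least $j\tau>\beta$, so the vectors are distinct. There are $\binom{m+j-1}{j}$ possible vectors. ∎

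Next we bring in state accuracy. Fix $\alpha\in[0,1/2)$ and $\beta\in(0,1/2]$, and set
$$\theta=2\alpha+(1-2\alpha)\beta .$$
Call a state $z$ *heavy* for $u$ if $p_u(z)\ge\alpha$. Two sequences $u,v$ of equal length *match* if either

1. each has exactly one heavy state, and it is the same state; or
2. $\omega(p_u,p_v)>\theta$.

The idea is that a lone heavy state must be the correct one. If there are several, the planner cannot tell which is correct, but two shared heavy states already supply an overlap of $2\alpha$.

**Lemma 3.** *Suppose the model is $(\epsilon,\alpha)$-accurate, with arbitrary real rewards.*

*(a) If $u$ and $v$ match, then $|r(ux)-r(vx)|\le2\epsilon/\theta$ for every nonempty $x$ with $|ux|\le T$. If the rewards are integers and $\theta\ge2\epsilon$, then $r(ux)=r(vx)$.*

*(b) A set of sequences of equal length less than $T$, no two of which match, has size at most $m+\binom m2K(m,\beta)$. If $\alpha=0$, its size is at most $K(m,\beta)$.*

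*Proof.* (a) A match of the first kind requires $\alpha>0$, since otherwise all $m\ge2$ states are heavy. The correct state is then heavy, so $\sigma^u=\sigma^v$ and the rewards agree.

For a match of the second kind, Lemma 1 bounds the difference by $2\epsilon/\omega(p_u,p_v)\le2\epsilon/\theta$. If $\theta\ge2\epsilon$, then $\omega(p_u,p_v)>2\epsilon$, so the difference is less than 1. For integer rewards it is 0.

(b) If $\alpha=0$, then $\theta=\beta$ and Lemma 2 applies directly. Otherwise every sequence has a heavy state, and at most $m$ sequences in the set have exactly one. Group the others by their first two heavy states, in a fixed ordering of $\hat{\mathcal S}$. In the group for the pair $\{z,z'\}$, define the distributions
$$\tilde p_u=\frac{p_u-\alpha\mathbf 1_z-\alpha\mathbf 1_{z'}}{1-2\alpha}.$$
For $u,v$ in this group,
$$\omega(p_u,p_v)=2\alpha+(1-2\alpha)\,\omega(\tilde p_u,\tilde p_v).$$
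Distinct members do not match, so $\omega(\tilde p_u,\tilde p_v)\le\beta$. By Lemma 2, each of the $\binom m2$ groups has size at most $K(m,\beta)$. ∎

The planner builds a deterministic model whose states are action sequences, merging those that match.

> **Algorithm 1: Merge-and-Plan** (parameters $\alpha,\beta$)
>
> 1. Let $U_1$ contain only the empty sequence.
> 2. For $t=1,\dots,T-1$, start with $U_{t+1}$ empty. For each $u\in U_t$ and $a\in\mathcal A$:
>    - if $ua$ matches some $v\in U_{t+1}$, set $\mathrm{next}(u,a)=v$;
>    - otherwise add $ua$ to $U_{t+1}$ and set $\mathrm{next}(u,a)=ua$.
> 3. For each $t$, $u\in U_t$, and $a$, set $\tilde r(u,a)=\sum_zp_u(z)\hat R(z,a)$, rounded to the nearest integer.
> 4. Use dynamic programming to return an optimal plan for the deterministic model $(\mathrm{next},\tilde r)$.

**Theorem 4.** *Suppose the rewards are integers and the model is $(\epsilon,\alpha)$-accurate, with $0\le\alpha\le\epsilon<1/2$ and $\delta\le1/4$. Run Algorithm 1 with $\beta=\max\{2\delta,1/(3\sqrt m)\}$. The model it builds has exactly the environment's rewards on every action sequence, so the returned plan is optimal. The running time is polynomial in the input size and in*
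$$N=\max_t|U_t|\le(1/\beta)^{O(1+\delta^2m)}\,m^2\le m^{O(1+\delta^2m)}.$$
*In particular, for every constant $C$, planning takes polynomial time when $\delta\le C/\sqrt m$.*

*Proof.* Fix a sequence $a_{1:t}$. Let $u_1$ be empty and let $u_{i+1}=\mathrm{next}(u_i,a_i)$. Consider the hybrid sequences
$$y_i=u_i\,a_{i:t},\qquad i=1,\dots,t.$$
The first is $a_{1:t}$ and the last is $u_ta_t$. For $i<t$, the sequences $y_i$ and $y_{i+1}$ share the nonempty suffix $a_{i+1:t}$. Their prefixes, $u_ia_i$ and $u_{i+1}$, are equal or match.

Since $\beta\ge2\delta$, we have $\theta\ge2\alpha+2(\epsilon-\alpha)=2\epsilon$. Lemma 3(a) gives $r(y_i)=r(y_{i+1})$, and so $r(a_{1:t})=r(u_ta_t)$. The quantity rounded in step 3 is within $\epsilon<1/2$ of this integer. Thus $\tilde r(u_t,a_t)=r(a_{1:t})$.

No two members of $U_t$ match, so Lemma 3(b) bounds $N$. In Lemma 2 we have $j\le2+32\delta^2m$ and $m/j\le1/(8\beta^2)$, so
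$$\binom{m+j-1}{j}\le\big(3(1+m/j)\big)^j\le(1/\beta)^{O(j)}.$$
Together with $1/\beta\le3\sqrt m$, this gives the stated bounds.

The algorithm computes at most $T|\mathcal A|N$ distributions and compares each with at most $N$ others. Each distribution comes from a product of fewer than $T$ input matrices, so its entries have polynomial bit length. ∎

For real-valued rewards, merging is no longer exact, but the same planner gives an error bound.

**Theorem 5.** *Suppose the model is $(\epsilon,\alpha)$-accurate, with real rewards, any $\epsilon\ge0$, and $0\le\alpha<1/2$. With $\beta=1/(3\sqrt m)$ and no rounding, Algorithm 1 runs in polynomial time. Its plan $\hat w$ satisfies, for every plan $w$,*
$$V(w)-V(\hat w)\le\frac{12\,\epsilon}{\alpha+1/\sqrt m}\sum_{t=1}^Tt\,\gamma^{t-1}.$$

*Proof.* Here $j=1$ in Lemma 2, so $N=O(m^3)$. In the hybrid argument above, each of the $t-1$ exchanges changes the reward by at most $2\epsilon/\theta$, and step 3 adds at most $\epsilon$. Since $\theta\le1$,
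$$|r(a_{1:t})-\tilde r(u_t,a_t)|\le2t\epsilon/\theta.$$
Every plan is therefore valued to within $(2\epsilon/\theta)\sum_tt\gamma^{t-1}$, and the maximizer loses at most twice this amount. Finally,
$$\theta=\beta+2\alpha(1-\beta)\ge\beta+\alpha\ge\tfrac13\big(\alpha+1/\sqrt m\big).\qquad∎$$

## 4 A Model That Hides the Plan

We now show that above the threshold a model can determine the optimal plan and still conceal it.

The environment is a *combination lock* with combination $x^*\in\{0,1\}^\ell$ and horizon $T=\ell+1$. Its states are $o_1=s_1,o_2,\dots,o_{\ell+1}$ and an absorbing state $\bot$. For $t\le\ell$, action $x^*_t$ leads from $o_t$ to $o_{t+1}$. Every other transition leads to $\bot$. The reward is 1 in $o_{\ell+1}$ and 0 elsewhere. Given the true dynamics, planning takes linear time, so any difficulty is due to the model.

The *randomized exponential time hypothesis* (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. By the sparsification lemma (Impagliazzo et al., 2001), it implies the same statement with $\nu$ replaced by the number of variables plus clauses. Write
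$$\Lambda=\delta^2m+\delta\sqrt m\,\log m .$$

We need two lemmas built from standard tools. The first uses the isolation technique of Valiant & Vazirani (1986), and the second uses Reed–Solomon and random linear codes. Both are proved in the appendix.

**Lemma 6.** *Assume rETH. There is a constant $c_1>0$ such that no randomized algorithm solves the following problem in time $O(2^{c_1\ell})$ with probability at least $1/2$: given $B\in\mathbb F_5^{\ell\times\ell}$ and $b\in\mathbb F_5^\ell$ for which $Bx=b$ has exactly one solution $x\in\{0,1\}^\ell$, find that solution.*

**Lemma 7.** *Let $\delta\le1/4$, and let $\delta\sqrt m$ exceed a sufficiently large constant. There are a dimension $L=\Theta(\Lambda)$ with $L\le m/16$, a power $q$ of 5, and $\mathbb F_5$-linear maps $h_1,\dots,h_n:\mathbb F_5^L\to\mathbb F_q$ with $nq\le m/4$, such that each nonzero vector is sent to 0 by at most $\delta n$ of the maps. The maps can be generated in time $\mathrm{poly}(m)$ with success probability at least $9/10$.*

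**Theorem 8.** *Assume rETH. There is a constant $c>0$ with the following property. Let $0\le\alpha(m)\le\epsilon(m)<1/2$ be rationals computable in time $\mathrm{poly}(m)$, such that $\delta(m)\le1/4$ is nonincreasing and $\delta\sqrt m\to\infty$. Then no randomized planner running in time $O(2^{c\Lambda})$ finds an optimal plan with probability at least $2/3$ from every $(\epsilon,\alpha)$-accurate model with $m$ states.*

*This holds even if the environment is a combination lock with $T\le m$, the model contains all of its states, and $\hat R=R$ on those states. In particular, there is no polynomial-time planner.*

*Proof.* Let $(B,b)$ be an instance from Lemma 6, with unique solution $x^*$. Write $B_t$ for column $t$ of $B$. Choose the least $m$, beyond the point from which Lemma 7 always applies, such that $L\ge\ell$. Restrict the maps $h_i$ to $\mathbb F_5^\ell$.

We build a model of the lock with combination $x^*$. Its states are the $\ell+2$ real states, the $nq$ pairs $(i,y)$ with $1\le i\le n$ and $y\in\mathbb F_q$, and a marked copy of each pair. That is at most $m$ states, and we pad with unreachable ones. The transitions are as follows.

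- At step 1, the model moves to $o_2$ with probability $\alpha$ and to $\bot$ with probability $\alpha$. Otherwise it draws $i$ uniformly and moves to $(i,a_1h_i(B_1))$.
- At steps $2\le t\le\ell$, a real state moves to $o_{t+1}$ or $\bot$ with probability $1/2$ each, whatever the action.
- At steps $2\le t\le\ell$, the pair $(i,y)$ moves to $(i,\,y+a_th_i(B_t))$. At step $\ell$ it moves to the marked copy of that pair.

All unspecified transitions are self-loops. The reward model equals $R$ on real states. It is 1 on the marked pairs $(i,y)$ with $y=h_i(b)$, and 0 elsewhere. These tables can be written down from $B$ and $b$ without knowing $x^*$.

We check that the model is $(\epsilon,\alpha)$-accurate. At step 1 its state is correct. At each step $t\ge2$ the environment is in $o_t$ or $\bot$, and the model gives each of these probability $\alpha$.

Before the last step all rewards are 0 in both systems. At the last step, exactly one of the two real states has the wrong reward, contributing $\alpha$ to the error. With the remaining probability $1-2\alpha$, the model is in the marked pair $(i,h_i(Bx))$, where $x=a_{1:\ell}$. It pays 1 exactly when $h_i(Bx-b)=0$. If $x=x^*$, this always happens, and the reward is correct. Otherwise $Bx-b\ne0$, so it happens for at most a $\delta$ fraction of the indices $i$. The total error is at most
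$$\alpha+(1-2\alpha)\delta=\epsilon .$$

Every optimal plan begins with $x^*$. A planner as in the statement therefore solves the instance with probability at least $\frac9{10}\cdot\frac23>\frac12$.

It remains to bound the running time for large $\ell$. Since $\delta$ is nonincreasing, $\Lambda(m)\le4\Lambda(m-1)$. By the minimality of $m$, this is $O(\ell)$ with an absolute constant. Since $\delta\sqrt m\to\infty$, we also have $\log m=o(\Lambda)=o(\ell)$. Finding $m$ and building the model thus take time $2^{o(\ell)}$, and planning takes time $2^{O(c\ell)}$. For small enough $c$ this contradicts Lemma 6. Finally, $2^{c\Lambda}$ is superpolynomial in $m$, and the model has size $\mathrm{poly}(m)$. ∎

Above the threshold, the exponents in Theorems 4 and 8 differ by a factor of at most $O(\log(1/\delta))$. If $\delta\ge m^{-1/2+\eta}$ for a constant $\eta>0$, every step of the reduction takes polynomial time, so planning is NP-hard under randomized reductions.

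The construction also shows that the factor $\sqrt m$ in Theorem 5 is needed. Take $\alpha=0$, $\gamma=1$, and $\epsilon$ of order $(\log m)/\sqrt m$, so that $T=O(\log^2m)$. A guaranteed loss of $\epsilon\,m^{1/2-\eta}\,\mathrm{poly}(T)$ would be less than 1 for large $m$, and would therefore open the lock.

Unrolling plays only a small part. Storing the step number in the state gives a single transition table on $m'=mT$ states. Take $\alpha=0$ and $\delta$ of order $(\log m)^{1/4}/\sqrt m$. Then $T=O(\log^{5/4}m)$, so $\delta\le(\log m')/\sqrt{m'}$ for large $m$. For a single table, the threshold is thus the same to within a logarithmic factor.

## 5 Implications for MBRL

Several successful architectures train their dynamics to predict rewards and values rather than observations (Silver et al., 2017; Oh et al., 2017). Grimm et al. (2020) formalized the underlying principle as value equivalence. Jiang (2024) showed that losses of this kind can be statistically inefficient. Theorem 8 identifies a different cost, which remains after learning has succeeded: a stochastic model can predict every reward and still be computationally useless.

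Theorem 4 shows that very little state prediction removes this cost. For fixed error levels with $\epsilon<1/2$, the two results give a simple rule:

> Planning takes polynomial time if the hallucinated reward error $\epsilon$ and the hallucinated dynamics error $1-\alpha$ sum to at most 1. If they sum to more than 1, it is NP-hard under randomized reductions.

(When $\delta>1/4$, hardness follows by decreasing $\epsilon$.) For example, let the reward error be $0.01$. A guarantee of sampling the correct state 1% of the time permits efficient exact planning, while a guarantee of 0.9% does not. Bounds that add reward error to dynamics error are vacuous in this range. This gives a reason to keep a state prediction objective, as Hallucinated DAgger-MC does, even when that objective cannot be made small.

The results also limit how unrelated to the environment a good model can be. If $\epsilon\le1/(6\sqrt m)$, Lemma 3(b) with $\alpha=0$ gives $N\le m+\frac32\sqrt m$. At each step the environment then has at most that many states with different future rewards. A stochastic model this accurate is barely smaller than the environment's minimal deterministic description, and Algorithm 1 recovers an exact description of nearly the model's size.

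The ingredients have precedents. Point-based planners merge beliefs that are close (Hsu et al., 2007), whereas Algorithm 1 can merge beliefs that are almost disjoint. Checking a witness with a small random fingerprint is an established route to hardness for probabilistic automata and branching programs (Condon, 1993; Agrawal & Thierauf, 2001). The scale $\epsilon^2m$ is known from identification codes (Ahlswede & Dueck, 1989) and from small-error protocols for equality (Alon, 2009; Mande & de Wolf, 2021). Lemmas 2 and 7 are close relatives of those results. The contributions here are an efficient planner at that scale, the exact trade between $\epsilon$ and $\alpha$, and the matching hardness result.

### 5.1 Learning the Rewards

Steps 1 and 2 of Algorithm 1 never consult $\hat R$. They can be run before any reward has been observed, and they tell the agent which rollouts to collect.

**Theorem 9.** *Suppose the agent is given only a dynamics model, and some unknown reward model makes it satisfy the hypotheses of Theorem 4. Then $T|\mathcal A|N$ environment rollouts from $s_1$, chosen in advance, determine every reward $r(w)$ and an optimal plan.*

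*Conversely, let $\alpha=0$ and $\epsilon\le1/4$, with $\epsilon\sqrt m$ sufficiently large. There is a dynamics model with $m$ states for which, in the worst case, $2^{\Omega(\Lambda)}$ rollouts are needed to find an optimal plan with probability $2/3$. This requires no complexity assumption.*

*Proof.* For the first claim, replace step 3 by executing $ua$ in the environment and setting $\tilde r(u,a)=r(ua)$. The rest of the proof of Theorem 4 uses only the existence of an accurate reward model.

For the second, let the environment's state be its action history. It pays 1 at step $L+1$ if the first $L$ actions equal $b\in\{0,1\}^L$, and pays 0 otherwise. Use the model from Theorem 8 with $\ell=L$, $B=I$, and $\alpha=0$. Its dynamics do not depend on $b$, and each $b$ has a reward model with error at most $\epsilon$.

Draw $b$ uniformly. An unsuccessful rollout reveals only that its own action sequence is not $b$. So $J$ rollouts and a final guess succeed with probability at most $(J+1)2^{-L}$. ∎

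The lower bound resembles the $\sqrt d$ error amplification for misspecified linear features (Du et al., 2020a; Lattimore et al., 2020), with $p_u$ serving as the feature vector. Du et al. (2020b) give a corresponding upper bound in deterministic environments, assuming that the *optimal value function* is nearly linear. Theorems 4 and 9 make no assumption about that function.

## 6 Conclusion

Small hallucinated reward error makes a model good at evaluating plans. We have shown that whether it is also good for finding them depends on the excess error $\delta$, with a threshold at order $1/\sqrt m$. Below the threshold, merging action sequences turns the model into an exact deterministic one in polynomial time. Above it, under rETH, a model can hide even the solution of a combination lock.

These results concern tabular models that are accurate on all action sequences from the initial state. They do not conflict with the guarantees of Hallucinated DAgger-MC, which assume an exploration distribution that covers a good policy. We have not closed the logarithmic gap between the exponents above the threshold, and we do not claim that the dependence on the horizon in Theorem 5 is tight.

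## A Details of the Reduction

### A.1 Proof of Lemma 6

Take a 3-CNF formula with $\nu$ variables and $\kappa$ clauses. Write a negated variable as $1-x_i$. For each clause with literals $l_1,l_2,l_3$, introduce two new 0/1 variables $y,y'$ and the equation
$$l_1+l_2+l_3-y-y'\equiv1\pmod5 .$$
The left side is an integer between $-2$ and $3$, so the congruence holds only if it equals 1. Suitable $y,y'$ exist exactly when the clause is satisfied. We obtain a system in $\ell=\nu+2\kappa$ variables whose set $X$ of 0/1 solutions is nonempty exactly when the formula is satisfiable.

Append $g$ equations with uniformly random coefficients and right-hand sides in $\mathbb F_5$. Each member of $X$ survives with probability $5^{-g}$, and these events are pairwise independent. If $X$ is nonempty, some $1\le g\le\ell+1$ gives
$$\lambda=|X|\,5^{-g}\in(1/10,\,1/2].$$
For that $g$, exactly one member survives with probability at least $\lambda-\lambda^2\ge1/20$. Gaussian elimination either detects inconsistency or leaves at most $\ell$ equations, which we pad with zero rows.

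Suppose the algorithm in the lemma exists. For each $g$, repeat this construction 100 times and run the algorithm, stopping it at its time bound. Accept if any output lies in $X$. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1-(39/40)^{100}>2/3$. The total time is $2^{2c_1(\nu+\kappa)}\,\mathrm{poly}(\nu+\kappa)$, which contradicts rETH when $c_1$ is small enough. ∎

### A.2 Proof of Lemma 7

We give two constructions and use the one with the larger dimension.

For the first, let $q=5^k$ be the largest power of 5 not exceeding $\sqrt m/2$, and let $d=\lfloor\delta q\rfloor$. Identify $\mathbb F_5^{dk}$, linearly over $\mathbb F_5$, with the polynomials of degree less than $d$ over $\mathbb F_q$. The maps are evaluation at the $n=q$ points of $\mathbb F_q$. A nonzero polynomial vanishes at fewer than $d\le\delta n$ points. We have $nq\le m/4$ and
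$$L=dk=\Theta(\delta\sqrt m\log m),\qquad L\le q^2/4\le m/16 .$$

For the second, let $q$ be the least power of 5 that is at least $6/\delta$. Set $n=\lfloor m/(4q)\rfloor$ and $L=\lfloor\delta n/3\rfloor$. Then $nq\le m/4$, $L=\Theta(\delta^2m)$, and $L\le m/16$. Choose the $n$ linear maps independently and uniformly.

For a fixed nonzero vector, the number $Z$ of maps that send it to 0 is binomial with mean $n/q\le\delta n/6$. The Chernoff bound states that $\Pr[Z\ge s]\le2^{-s}$ whenever $s\ge6\,\mathbf E Z$ (Mitzenmacher & Upfal, 2005, Theorem 4.4). By a union bound, the construction fails with probability at most
$$5^L\,2^{-\delta n}\le(5/8)^L,$$
which is below $1/10$ when $\delta\sqrt m$ is large enough.

Both constructions take time $\mathrm{poly}(m)$, and the larger of the two dimensions is $\Theta(\Lambda)$. ∎
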